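\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sgn}{sgn}

\title{Equivalence of Confounded Linear Causal Models Is $\forall\exists\mathbb{R}$-Complete:\\ A Gram Matrix Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two linear structural equation models with correlated errors may generate the same covariance matrices, in which case Gaussian observational data cannot identify which causal graph is correct. Polynomial-time criteria for this equivalence are known for directed acyclic graphs and for maximal ancestral graphs. Finding one for general acyclic mixed graphs is a long-standing problem. We prove that deciding equivalence is complete for $\AER$, the second level of the theory of the reals. Hence neither equivalence nor inequivalence has efficiently checkable certificates, unless the polynomial hierarchy collapses. The hard pairs differ in one bidirected edge, and only $15$ of their variables have children. We prove the same completeness for model inclusion, for equivalence up to closure, and for deciding that a single graph has no testable implication. The last problem is hard when only three variables have children.
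\end{abstract}

\section{Introduction}

A linear structural equation model expresses each variable as a linear function of its direct causes plus an error term \cite{Wright,Bollen}. It is specified by a mixed graph. Directed edges stand for direct effects, and bidirected edges allow two errors to be correlated through unobserved confounders. With Gaussian errors, the observable content of the graph is the set of covariance matrices that it generates. Two graphs that generate the same set are called \emph{equivalent}. The equivalence class is the most that a structure learning method can hope to identify.

Without confounding, equivalence is well understood. Two directed acyclic graphs are equivalent exactly when they have the same skeleton and the same unshielded colliders \cite{VP}. They are then connected by a short sequence of local edge reversals \cite{Chickering}. With confounding, a graph can impose polynomial equations that are not conditional independences, and it can also impose inequalities \cite{vOM}. Sufficient rules for equivalence go back to \cite{Stelzl,LH}, but a general characterization has remained open \cite{NMEB,Drton}. This leaves three questions.
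\textbf{(a)} Is there an efficiently checkable criterion for the equivalence of two acyclic mixed graphs?
\textbf{(b)} Does the problem become easier when degenerate covariance matrices are ignored?
\textbf{(c)} Can one at least decide whether a single graph can be refuted by data?

\subsection{Contribution}

We determine the complexity of all three problems. Under standard assumptions, none has an efficient solution.

\medskip\noindent
\textbf{(a) Exact equivalence.}
Equivalence and inclusion of models are $\AER$-complete (Theorem~\ref{thm:main}), and in particular $\Pi_2^p$-hard. Unless the polynomial hierarchy collapses, this excludes both a polynomial-time graphical criterion and a characterization by short sequences of local moves (Corollary~\ref{cor:moves}).

\medskip\noindent
\textbf{(b) Equivalence up to closure.}
The hardness does not come from null sets. In our instances the two models are either exactly equal or differ on an open set of covariance matrices (Theorem~\ref{thm:gap}). Neither model satisfies any nontrivial polynomial equation.

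\medskip\noindent
\textbf{(c) Testability.}
It is $\AER$-complete to decide whether a model is dense among all covariance matrices. This holds even when only three variables have children.

\subsection{Related Work}

\paragraph{Equivalence of causal graphs.}
The Gaussian model of a maximal ancestral graph is determined by its conditional independences \cite{RS}. Equivalence of such graphs is decidable in polynomial time \cite{ARS}. Nowzohour et al.\ \cite{NMEB} give separate necessary and sufficient conditions for bow-free graphs, in which no pair of nodes carries both kinds of edge. Van Ommen and Mooij \cite{vOM} study the coarser relation of imposing the same polynomial equations. Van Ommen \cite{vO} decides that relation in randomized polynomial time for bow-free acyclic graphs. Cyclic graphs without confounding are treated in \cite{GYKZ}, and graphs with equal error variances in \cite{DHW}. We know of no earlier hardness result for the equivalence of linear models on mixed graphs.

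\paragraph{Parameter identification.}
A parallel literature fixes the graph and asks whether its coefficients can be recovered \cite{FDD,GB,HMS}. The closest work to ours is that of D\"orfler et al.\ \cite{DZBL}, who prove that identifiability from a \emph{given} covariance matrix is $\forall\R$-hard. As they do, we use missing bidirected edges to impose bilinear equations. Their reduction writes the coefficients of these equations into the covariance matrix. Our input contains only graphs, so the construction must work for all coefficients, including those that vanish.

\paragraph{Real complexity and matrix completion.}
B\"urgisser and Cucker \cite{BC} study the complexity of surjectivity and denseness for general semialgebraic maps and sets. We start from a bounded complete problem due to Schaefer and \v{S}tefankovi\v{c} \cite{SS}, who extend \cite{DLNOW}. Our reduction passes through low-rank Gram matrix completion. For related hardness results in rank three see \cite{Peeters}, and for completion problems that are solvable on some open sets but not on others see \cite{BBS}.

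\section{Preliminaries}

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:sem} defines the models and the decision problems, and Section~\ref{sec:reals} states the complete problem from which we reduce.

\subsection{Notation}\label{sec:notation}

We write $[h]=\{1,\dots,h\}$. The $a$-th coordinate of a vector $u$ is $u[a]$, and $\|u\|$ is its Euclidean norm. The cone of positive definite matrices indexed by the nodes of a graph is $\PD$. Density, closure and interior of a model are taken in $\PD$.

\subsection{Linear Structural Equation Models}\label{sec:sem}

An \emph{acyclic mixed graph} $G$ has directed edges, which form no directed cycle, and bidirected edges. A pair of nodes may carry both kinds. The graph represents the equations $X=\Lambda^\top X+\varepsilon$. Here $\Lambda_{vw}=0$ unless $v\to w$. The covariance matrix $\Omega\in\PD$ of $\varepsilon$ satisfies $\Omega_{vw}=0$ for $v\ne w$ unless $v\leftrightarrow w$. The \emph{model} of $G$ is
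\[
\M(G)=\big\{(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}\big\}\subseteq\PD,
\]
where $\Lambda$ and $\Omega$ range over all such matrices. For graphs $G,H$ on the same nodes we consider four problems.
\begin{itemize}
\item \textsc{Equivalence}: is $\M(G)=\M(H)$?
\item \textsc{Inclusion}: is $\M(H)\subseteq\M(G)$?
\item \textsc{Closure Equivalence}: do $\M(G)$ and $\M(H)$ have the same closure?
\item \textsc{Density}: is $\M(G)$ dense?
\end{itemize}
Density means that $G$ has no testable implication. Indeed, the rejection probability of a test based on finitely many Gaussian samples is continuous in the covariance matrix. So a level-$\alpha$ test of a dense model has power at most $\alpha$ everywhere. Conversely, a matrix outside the closure of the model is eventually detected by the sample covariance.

\subsection{The Theory of the Reals}\label{sec:reals}

The class $\AER$ consists of the problems that reduce in polynomial time to deciding a sentence $\forall x\in\R^p\,\exists z\in\R^{q}\,\varphi(x,z)$, where $\varphi$ is a Boolean combination of polynomial equations and inequalities. Polynomials are written as terms in the variables and $0,1,+,-,\times$. One has $\Pi_2^p\subseteq\AER\subseteq\mathsf{PSPACE}$.

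\begin{thm}[{\cite[Corollary 1.3]{SS}}]\label{thm:ss}
It is $\AER$-complete to decide sentences
\begin{equation}\label{eq:Phi}
\Phi:\qquad \forall x\in[-1,1]^p\ \ \exists z\in[-1,1]^{q}\quad\varphi(x,z),
\end{equation}
where $\varphi$ is built with $\wedge$ and $\vee$ from atoms $\tau(x,z)\ge0$, and each $\tau$ is a term.
\end{thm}

\section{Warm-up: Models with a Single Hub}\label{sec:warmup}

We first describe a family of graphs whose models can be written down exactly. Its simplest members already show the two phenomena that the reduction has to control.

\subsection{Gram Systems}

A \emph{Gram system} $\cS$ consists of a set $[h]$ of \emph{hubs}, a set $L$ of \emph{leaves}, a \emph{support} $S_v\subseteq[h]$ for each leaf $v$, and a set $T$ of pairs of distinct leaves, called \emph{tests}. An \emph{assignment} gives each leaf a vector $u_v\in\R^h$ that vanishes outside $S_v$. The \emph{value} of the test $\{v,w\}$ is $\ip{u_v}{u_w}$. Let $\Gamma_\cS$ be the map from assignments to their vectors of values in $\R^T$.

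The graph $G(\cS)$ has node set $[h]\cup L$ and the following edges:
\begin{itemize}
\item $a\to b$ for all hubs $a<b$, and $a\to v$ for all hubs $a$ and leaves $v$;
\item $a\leftrightarrow v$ whenever $a\in S_v$, and $v\leftrightarrow w$ for all distinct leaves with $\{v,w\}\notin T$.
\end{itemize}
It is acyclic, and only hubs have children. Deleting a test from $\cS$ adds one bidirected edge. For $\Sigma\in\PD$, let $\rho(\Sigma)\in\R^T$ collect the negated partial covariances given the hubs:
\[
\rho(\Sigma)_{vw}=-\Big(\Sigma_{vw}-\Sigma_{v,[h]}\,\Sigma_{[h],[h]}^{-1}\,\Sigma_{[h],w}\Big).
\]

\begin{prop}[Model of a Gram System]\label{prop:gram}
We have $\M(G(\cS))=\rho^{-1}(\im\Gamma_\cS)$. The map $\rho:\PD\to\R^T$ is continuous, open and surjective. In particular, $\M(G(\cS))$ is dense if and only if $\im\Gamma_\cS$ is dense.
\end{prop}
\begin{proof}
See Appendix~\ref{app:gram}.
\end{proof}

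\subsection{Properties of Single-hub Models}

\begin{cor}[Single Hub]\label{cor:one}
Let $h=1$ and $S_v=\{1\}$ for all $v$. Then $\M(G(\cS))$ is dense if and only if $(L,T)$ is a forest. It equals $\PD$ if and only if $(L,T)$ is a disjoint union of stars.
\end{cor}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

Around a cycle the product of the values is a square, which excludes an open set. For a triangle this is the inequality constraint observed in \cite{vOM}. A path with three edges excludes only a null set, containing for example the values $(1,0,1)$. In the next section we encode $\Phi$ in an obstruction of the first kind. We then make sure that obstructions of the second kind cannot separate the two models being compared.

\section{General Acyclic Mixed Graphs}\label{sec:general}

We begin by turning $\Phi$ into a question about quadratic forms.

\begin{lem}[Normal Form]\label{lem:normal}
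From a sentence \eqref{eq:Phi} one can compute in polynomial time polynomials $f_1,\dots,f_K$ in $\xi\in\R^n$ and $y\in\R^m$ with the following properties. Each $f_k$ is written as a sum of terms $\pm\xi_iy_jy_l$, with repetitions allowed, and $f_1=\xi_1y_1^2$. The sentence $\Phi$ is true if and only if, for every $\xi\in(\R\setminus\{0\})^n$, the forms $f_1(\xi,\cdot),\dots,f_K(\xi,\cdot)$ have a common real zero $y\neq0$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:normal}.
\end{proof}

With one more parameter $\xi_0$, put
\begin{equation}\label{eq:P}
f_0=\xi_0\sum_{j=2}^m y_j^2,\qquad P=f_0^2-\sum_{k=1}^Kf_k^2 .
\end{equation}
If $\Phi$ is true, the quartic form $P$ in $y$ takes both signs for all nonzero $\xi_0,\dots,\xi_n$. If $\Phi$ is false, it is negative definite for some of them. This distinction survives the addition of lower-order terms in $y$. We need that robustness, because we cannot choose the values of the tests, and each of them introduces an additive error.

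\subsection{A Two-part Construction}\label{sec:construction}

We build a Gram system $\cS$ with a distinguished \emph{final test} $e_*$. Its first part, the \emph{core}, makes the value of $e_*$ a multiple of $P$ up to lower-order terms. This works when certain coordinates are nonzero. Its second part, the \emph{release tree}, makes the value of $e_*$ arbitrary as soon as one of those coordinates vanishes.

\medskip\noindent
\textbf{Leaves of the core.}
The core uses hubs $1,2,3$. Below, $(a,b,c)$ is a permutation of $(1,2,3)$. Let $\sgn(a,b)=1$ if $b\equiv a+1\pmod 3$, and $\sgn(a,b)=-1$ otherwise. There are three kinds of leaves.
\begin{itemize}
\item For each $a$ there is an \emph{instrument} $I_a$ with support $\{a\}$. We write $t_a=u_{I_a}[a]$.
\item A \emph{cell} $v$ of \emph{type} $a$ has a support containing $a$. The coordinate $u_v[a]$ is its \emph{anchor}. Its other coordinates in the support, if any, are its \emph{registers}. The register $u_v[b]$ has \emph{colour} $c$.
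\item A \emph{multiplier} $E$ \emph{from colour $a$ to colour $c$} has support $\{a,c\}$. Both of its coordinates are anchors.
\end{itemize}
For each anchor $u_v[a]$ we add the \emph{pin test} $\{v,I_a\}$. Its value is $g_{v,a}=t_au_v[a]$, which we shorten to $g_v$ for a cell. The anchors and $t_1,t_2,t_3$ are the \emph{critical} coordinates. An assignment is \emph{regular} if none of them is zero.

In a regular assignment, the \emph{factor} of a multiplier from $a$ to $c$ is $g_{E,c}/g_{E,a}$. The \emph{content} of colour $c$ of a cell $v$ of type $a$ is
\[
[v]_c=\frac{\sgn(a,b)\,u_v[b]}{t_b\,g_v}.
\]
It is zero if $v$ has no register of that colour. Let $v$ and $w$ be cells of types $a$ and $b$, and let $E$ be a multiplier from $a$ to $c$. Since $\sgn(a,c)\sgn(b,c)=-1$ and $\sgn(b,c)=-\sgn(b,a)$, substitution gives
\begin{align}
\ip{u_v}{u_w}&=g_vg_w\Big(\sgn(a,b)\big([v]_c-[w]_c\big)-t_c^2\,[v]_b\,[w]_a\Big),\label{eq:cell}\\
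\ip{u_E}{u_w}&=\sgn(b,a)\,g_w\Big(g_{E,a}\,[w]_c-g_{E,c}\,[w]_a\Big).\label{eq:mult}
\end{align}

\medskip\noindent
\textbf{Gates.}
Each test introduced by a gate \emph{defines} one new register. Solving \eqref{eq:cell} or \eqref{eq:mult} for the content of this register gives an expression in earlier contents, plus a term $\pm r/(gg')$. Here $r$ is the value of the test and $g,g'$ are pin values. We call this term the \emph{offset} of the test.
\begin{enumerate}
\item \emph{Input.} Create a cell with one register. No test defines it.
\item \emph{Constant of colour $c$.} Create a cell $v$ of type $a$ without registers, and a cell $w$ of type $b$ with one register, of colour $c$. The test $\{v,w\}$ gives $[w]_c=\text{offset}$.
\item \emph{Copy.} Given an old and a new register of colour $c$, join their cells by a path of tests through one or two new cells, so that the types along the path alternate between $a$ and $b$. Each intermediate cell has one register, of colour $c$. The product in \eqref{eq:cell} is then absent from every test on the path, so each test passes on the content and adds an offset.
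\item \emph{Scale by a multiplier $E$ from $a$ to $c$.} Create a cell $w$ of type $b$ with two registers, and copy the operand into its register of colour $a$. The test $\{E,w\}$ gives
\[
[w]_c=(\text{factor of }E)\cdot[w]_a+\text{offset}.
\]
The same multiplier may serve many gates.
\item \emph{Multiply and add in colour $c$.} Create cells $v,w$ of types $a,b$ with two registers each. Copy three operands into the registers holding $[v]_c$, $[v]_b$ and $[w]_a$. The test $\{v,w\}$ gives
\[
[w]_c=[v]_c-\sgn(a,b)\,t_c^2\,[v]_b\,[w]_a+\text{offset}.
\]
Exchanging the roles of $a$ and $b$ gives the other sign.
\end{enumerate}
To \emph{accumulate} a signed sum of products, we start from a new constant and apply gate 5 once for each product.

\medskip\noindent
\textbf{The program.}
The core consists of the following gates.
\begin{enumerate}
\item[(P1)] Create inputs $y_1,\dots,y_m$ of colour $1$. Create $n+1$ multipliers from colour $1$ to colour $2$, and call their factors $\xi_0,\dots,\xi_n$. Scale each $y_l$ by each $\xi_i$ to obtain $z_{il}$.
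\item[(P2)] For $0\le k\le K$, accumulate in colour $3$ one product $\pm y_jz_{il}$ for each term $\pm\xi_iy_jy_l$ of $f_k$. Call the result $F_k$. Obtain $F_{K+1}$ by accumulating the single product $+o_1o_2$, where $o_1,o_2$ are new constants of colours $1,2$.
\item[(P3)] Create one multiplier from colour $3$ to colour $1$, with factor $\zeta$. Scale each $F_k$ by it to obtain $F_k'$.
\item[(P4)] With new constants $o_3,o_4$ of colours $3,1$, accumulate in colour $2$ the sum
\[
F_0F_0'-\sum_{k=1}^{K+1}F_kF_k'-o_3o_4 .
\]
Call the result $W$.
\end{enumerate}
Let $p_\varnothing$ be the cell holding $W$. Its type is $1$ or $3$. Create a cell $p'_\varnothing$ without registers, of the other of these two types. The final test is $e_*=\{p_\varnothing,p'_\varnothing\}$. By \eqref{eq:cell}, hubs $1,2,3$ contribute
\begin{equation}\label{eq:final}
\sigma\,g_{p_\varnothing}\,g_{p'_\varnothing}\,W
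\end{equation}
to its value, for a fixed sign $\sigma$. Let $\cS_0$ denote the core by itself.

\medskip\noindent
\textbf{The release tree.}
Let $D$ be the least positive multiple of $3$ such that $2^D$ is at least the number of critical coordinates. Fix a surjection from $\{0,1\}^D$ onto the critical coordinates. Consider the tree of words $\nu$ of length at most $D$ over the four-letter alphabet $\{0,1\}^2$. The first bits of the letters of a word of length $D$ select a critical coordinate. We say that the word \emph{watches} that coordinate.

Add twelve hubs, indexed by $\mathbb{Z}_3\times\{0,1\}^2$. For $\nu\ne\varnothing$, let $s(\nu)$ be the hub $(|\nu|\bmod 3,\ \text{last letter of }\nu)$. Let $\bar\nu$ be the parent of $\nu$, and do the following.
\begin{itemize}
\item Create leaves $p_\nu,p'_\nu$, and put $s(\nu)$ in the supports of $p_\nu,p'_\nu,p_{\bar\nu},p'_{\bar\nu}$.
\item Add the \emph{rung test} $\{p_\nu,p'_\nu\}$ and the \emph{link tests} $\{p_\nu,p_{\bar\nu}\}$ and $\{p'_\nu,p'_{\bar\nu}\}$.
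\item If $|\nu|=D$ and $\nu$ watches $u_v[a]$, put $a$ in the supports of $p_\nu,p'_\nu$. Add the \emph{sensor tests} $\{p_\nu,v\}$ and $\{p'_\nu,v\}$.
\end{itemize}
We regard $e_*$ as the rung test of $\varnothing$. This completes $\cS$. It has $15$ hubs. The size of the tree is quadratic in the number of critical coordinates, so $\cS$ is computable in polynomial time.

\subsection{Analysis of the Construction}

\begin{prop}[Attainable Values]\label{prop:values}
The system $\cS$ has the following properties.
\begin{enumerate}
\item[(i)] Regular assignments attain a dense set of value vectors on $T\setminus\{e_*\}$. Moreover, $\im\Gamma_\cS$ has nonempty interior.
\item[(ii)] If $\Phi$ is true, every regular assignment can be changed so that $e_*$ takes any prescribed value while all other tests keep theirs.
\item[(iii)] Every assignment that is not regular can be changed in the same way.
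\item[(iv)] If $\Phi$ is false, $\im\Gamma_\cS$ misses a nonempty open set.
\end{enumerate}
Properties (i), (ii) and (iv) also hold for $\cS_0$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:values}.
\end{proof}

\begin{thm}[Equal or Separated on an Open Set]\label{thm:gap}
From a sentence \eqref{eq:Phi} one can compute in polynomial time acyclic mixed graphs $G$ and $G^+$ such that:
\begin{enumerate}
\item $G^+$ is $G$ with one more bidirected edge, and only $15$ nodes have children;
\item $\M(G)$ has nonempty interior, and $\M(G^+)$ is dense;
\item if $\Phi$ is true, then $\M(G)=\M(G^+)$;
\item if $\Phi$ is false, then $\M(G^+)\setminus\M(G)$ contains a nonempty open set.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Complexity of Equivalence}

\begin{thm}[Completeness]\label{thm:main}
\textsc{Equivalence}, \textsc{Inclusion}, \textsc{Closure Equivalence} and \textsc{Density} are $\AER$-complete under polynomial-time many-one reductions. The first three remain hard for pairs that differ in one bidirected edge and in which only $15$ nodes have children. \textsc{Density} remains hard when only three nodes have children.
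\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{cor}\label{cor:moves}
Suppose that the polynomial hierarchy does not collapse to its second level. Then none of the four problems lies in $\Sigma_2^p$, and hence none lies in $\mathsf{NP}$ or $\mathsf{coNP}$. In particular, no set of model-preserving moves on mixed graphs, each checkable in polynomial time, connects every equivalent pair in polynomially many steps.
\end{cor}
\begin{proof}
The problems are $\Pi_2^p$-hard, so membership in $\Sigma_2^p$ would give $\Sigma_2^p=\Pi_2^p$. A short sequence of moves would be an $\mathsf{NP}$ certificate for \textsc{Equivalence}.
\end{proof}

\section{Conclusions}

Deciding whether two acyclic mixed graphs define the same linear model is as hard as deciding an arbitrary $\forall\exists$ sentence over the reals. The same holds after passing to closures, and for deciding that one graph cannot be refuted by data. Efficient and complete criteria therefore require a restricted class of graphs or a coarser notion of equivalence.

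Our graphs contain bows and impose no polynomial equations. The results thus leave open exact equivalence of bow-free graphs, and equality of Zariski closures for general graphs. They also leave open \textsc{Density} for Gram systems with two hubs, and the complexity of deciding whether a model is all of $\PD$.

\begin{thebibliography}{99}\small

\bibitem{ARS} R.~A. Ali, T.~S. Richardson and P.~Spirtes. Markov equivalence for ancestral graphs. \emph{Annals of Statistics}, 37, 2009.

\bibitem{BBS} D.~I. Bernstein, G.~Blekherman and R.~Sinn. Typical and generic ranks in matrix completion. \emph{Linear Algebra and its Applications}, 585, 2020.

\bibitem{Bollen} K.~A. Bollen. \emph{Structural Equations with Latent Variables}. Wiley, 1989.

\bibitem{BC} P.~B\"urgisser and F.~Cucker. Exotic quantifiers, complexity classes, and complete problems. \emph{Foundations of Computational Mathematics}, 9, 2009.

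\bibitem{Chickering} D.~M. Chickering. A transformational characterization of equivalent Bayesian network structures. In \emph{UAI}, 1995.

\bibitem{DLNOW} J.~D'Costa, E.~Lefaucheux, E.~Neumann, J.~Ouaknine and J.~Worrell. On the complexity of the escape problem for linear dynamical systems over compact semialgebraic sets. In \emph{MFCS}, 2021.

\bibitem{DZBL} J.~D\"orfler, B.~van der Zander, M.~Bl\"aser and M.~Li\'skiewicz. On the complexity of identification in linear structural causal models. In \emph{NeurIPS}, 2024. arXiv:2407.12528.

\bibitem{Drton} M.~Drton. Algebraic problems in structural equation modeling. \emph{Advanced Studies in Pure Mathematics}, 77, 2018.

\bibitem{DHW} M.~Drton, B.~Hollering and J.~Wu. Identifiability of homoscedastic linear structural equation models using algebraic matroids. arXiv:2308.01821, 2023.

\bibitem{FDD} R.~Foygel, J.~Draisma and M.~Drton. Half-trek criterion for generic identifiability of linear structural equation models. \emph{Annals of Statistics}, 40, 2012.

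\bibitem{GYKZ} A.~Ghassami, A.~Yang, N.~Kiyavash and K.~Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In \emph{ICML}, 2020.

\bibitem{GB} A.~Gupta and M.~Bl\"aser. Identification for tree-shaped structural causal models in polynomial time. In \emph{AAAI}, 2024.

\bibitem{HMS} B.~Hollering, P.~Misra and N.~Sturma. Efficient symbolic computations for identifying causal effects. arXiv:2604.20516, 2026.

\bibitem{LH} S.~Lee and S.~Hershberger. A simple rule for generating equivalent models in covariance structure modeling. \emph{Multivariate Behavioral Research}, 25, 1990.

\bibitem{NMEB} C.~Nowzohour, M.~H. Maathuis, R.~J. Evans and P.~B\"uhlmann. Distributional equivalence and structure learning for bow-free acyclic path diagrams. \emph{Electronic Journal of Statistics}, 11, 2017.

\bibitem{Peeters} R.~Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica}, 16, 1996.

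\bibitem{RS} T.~Richardson and P.~Spirtes. Ancestral graph Markov models. \emph{Annals of Statistics}, 30, 2002.

\bibitem{SS} M.~Schaefer and D.~\v{S}tefankovi\v{c}. Beyond the existential theory of the reals. \emph{Theory of Computing Systems}, 68, 2024. Numbering follows arXiv:2210.00571.

\bibitem{Stelzl} I.~Stelzl. Changing a causal hypothesis without changing the fit: some rules for generating equivalent path models. \emph{Multivariate Behavioral Research}, 21, 1986.

\bibitem{vO} T.~van Ommen. Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. In \emph{UAI}, 2024.

\bibitem{vOM} T.~van Ommen and J.~M. Mooij. Algebraic equivalence of linear structural equation models. In \emph{UAI}, 2017.

\bibitem{VP} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. In \emph{UAI}, 1990.

\bibitem{Wright} S.~Wright. Correlation and causation. \emph{Journal of Agricultural Research}, 20, 1921.

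\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:warmup}: Models with a Single Hub}

\subsection{Proof of Proposition~\ref{prop:gram}}\label{app:gram}

Let $X$ be a centered random vector with covariance $\Sigma\in\PD$, and use covariance as the inner product. By definition, $\Sigma\in\M(G)$ if and only if one can choose
\[
\varepsilon_v\in X_v+\operatorname{span}\{X_w:w\to v\}
\]
for all nodes $v$ so that $\varepsilon_v\perp\varepsilon_w$ for all distinct $v,w$ without a bidirected edge. The covariance of $\varepsilon$ is automatically positive definite, because $I-\Lambda$ is invertible.

Take $G=G(\cS)$. There are no bidirected edges between hubs, so $\varepsilon_1,\dots,\varepsilon_h$ must be the Gram--Schmidt orthogonalization of $X_1,\dots,X_h$. Normalize them to obtain $\hat\varepsilon_1,\dots,\hat\varepsilon_h$. For a leaf $v$, let $Z_v$ be the component of $X_v$ orthogonal to all hubs. Every hub is a parent of $v$, so the possible choices of $\varepsilon_v$ are
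\[
\varepsilon_v=Z_v+\sum_{a=1}^hu_v[a]\,\hat\varepsilon_a,\qquad u_v\in\R^h .
\]
The condition $\varepsilon_v\perp\varepsilon_a$ says that $u_v[a]=0$. The condition $\varepsilon_v\perp\varepsilon_w$ says that $\ip{u_v}{u_w}=-\ip{Z_v}{Z_w}=\rho(\Sigma)_{vw}$. This proves the first claim.

Send $\Sigma$ to the triple formed by $\Sigma_{[h],[h]}$, $\Sigma_{[h],L}$ and the covariance matrix of $(Z_v)_{v\in L}$. This is a homeomorphism onto the product of two positive definite cones and $\R^{h\times L}$. In these coordinates $\rho$ is, up to sign, a coordinate projection of an open set. So it is continuous and open. It is surjective because any off-diagonal entries extend to a positive definite matrix with a large enough diagonal. \qed

\subsection{Proof of Corollary~\ref{cor:one}}\label{app:one}

By Proposition~\ref{prop:gram} it suffices to study the values $u_vu_w$. Their product around a cycle is nonnegative, so the image is not dense if there is a cycle. In a forest, any nonzero values are attained by setting $u_v=1$ at one node of each component and solving outward. A forest that is not a union of stars contains a path with three edges, on which $(1,0,1)$ is not attained. On a star, all values are attained by setting $u_v=1$ at the center. \qed

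\section{Proofs for Section~\ref{sec:general}: General Acyclic Mixed Graphs}

\subsection{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

We may assume $p\ge1$. Call $x\in[-1,1]^p$ \emph{good} if $\varphi(x,z)$ holds for some $z\in[-1,1]^q$. The good points form a projection of a compact set, hence a closed set. So $\Phi$ is true if and only if every point of the open cube $(-1,1)^p$ is good.

\medskip\noindent
\textbf{An affine system.}
Replace each atom $\tau\ge0$ by the term $(\tau-w^2)^2$, with a new variable $w$ for each atom. Replace $\wedge$ by $+$ and $\vee$ by $\times$. We obtain a nonnegative term $\psi$ of linear length. By induction on $\varphi$, the equation $\psi=0$ implies $\varphi$. Conversely, if $\varphi$ holds, then $\psi=0$ for the choice $w=\sqrt{\max\{\tau,0\}}$.

Introduce a variable for each subterm of $\psi$, with its defining equation of degree at most two, and require the variable for $\psi$ to be zero. Put $n=2p$. Treating $x$ as unknown too, add new variables $z_j',\alpha_i,\beta_i$ and the equations
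\[
z_j^2+z_j'^2=1,\qquad \alpha_i^2+\beta_i^2=1,\qquad x_i=\alpha_i^2-\beta_i^2,\qquad \xi_{2i-1}\alpha_i=\xi_{2i}\beta_i .
\]
For $\xi\in(\R\setminus\{0\})^n$, the last three equations are solvable and force
\[
x_i=x_i(\xi):=\frac{\xi_{2i}^2-\xi_{2i-1}^2}{\xi_{2i}^2+\xi_{2i-1}^2}.
\]
The point $x(\xi)$ ranges over exactly $(-1,1)^p$. Let $Y$ be the vector of all unknowns. The system has a solution $Y$ if and only if $x(\xi)$ is good.

A term of length $\ell$ whose inputs have absolute value at most $M\ge2$ has absolute value at most $M^\ell$. Apply this first to the terms $\tau$ and then to the subterms of $\psi$. It follows that a solvable system has a solution with $\|Y\|\le2^R$, for a computable integer $R$ that is polynomial in the length of $\Phi$ and independent of $\xi$.

\medskip\noindent
\textbf{Homogenization.}
Homogenize every equation to degree two in the unknowns with a new variable $b_0$. With further variables $b_1,\dots,b_R,d,y_1$, add the equations
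\[
y_1^2=0,\qquad (b_{j+1}-2b_j)^2=0\quad(0\le j<R),\qquad \|Y\|^2+d^2=b_R^2 .
\]
Let $y$ list all the variables, starting with $y_1$. In a solution, $b_0=0$ forces $y=0$. So a nonzero solution can be scaled to have $b_0=1$, and one exists exactly when $x(\xi)$ is good.

Finally, multiply by $\xi_1$ each equation that does not contain $\xi$. This does not change the solutions. All coefficients are integers bounded by an absolute constant, so each equation is a short sum of terms $\pm\xi_iy_jy_l$. \qed

\subsection{Proof of Proposition~\ref{prop:values}}\label{app:values}

We use Lemmas~\ref{lem:tests}--\ref{lem:bounded} from Appendix~\ref{app:aux}. For $\cS_0$, omit the steps that concern the tree.

\medskip\noindent
\textbf{Proof of (i).}
Take any values on $T\setminus\{e_*\}$, and perturb them so that all pin values are nonzero. Set $t_1=t_2=t_3=1$ and set each anchor equal to its pin value. Lemma~\ref{lem:program} with $y=0$ gives registers that attain the values of the defining tests.

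Now process the words $\nu\neq\varnothing$ by decreasing length. If $|\nu|=D$, the sensor tests determine $u_{p_\nu}[a]$ and $u_{p'_\nu}[a]$, because the watched coordinate is nonzero. For every $\nu$, the rung equation \eqref{eq:rung} then determines $A_\nu$ from quantities that are already fixed. An arbitrarily small change of the rung value makes $A_\nu\ne0$. Set $u_{p_\nu}[s(\nu)]=A_\nu$ and $u_{p'_\nu}[s(\nu)]=1$, and solve the two link tests for $u_{p_{\bar\nu}}[s(\nu)]$ and $u_{p'_{\bar\nu}}[s(\nu)]$. This proves density.

The dense set of values attained by regular assignments is semialgebraic, so it has full measure. At $y=(1,0,\dots,0)$ we have $f_0=0$ and $f_1=\xi_1\ne0$, so $P<0$. By Lemma~\ref{lem:program}, $W$ is therefore a nonconstant polynomial in $y$. Above each point of the dense set, the attainable values of $e_*$ thus contain an interval. By Fubini's theorem, $\im\Gamma_\cS$ has positive measure. Being semialgebraic, it has nonempty interior.

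\medskip\noindent
\textbf{Proof of (ii).}
In a regular assignment the factors $\xi_0,\dots,\xi_n,\zeta$ are nonzero. Lemma~\ref{lem:normal} gives a common zero $y^*\ne0$ of $f_1,\dots,f_K$. Since $f_1$ vanishes, $y^*_1=0$, and so $P=\xi_0^2\|y^*\|^4>0$ at $y^*$. We saw in (i) that $P<0$ at $(1,0,\dots,0)$.

Keep the critical coordinates, the offsets and the coordinates added by the tree fixed, and vary $y$ as in Lemma~\ref{lem:program}. The quartic part of $W$ takes both signs. Hence $W$ is unbounded above and below, and by continuity it takes every real value. By \eqref{eq:final}, so does $e_*$. No other test changes its value.

\medskip\noindent
\textbf{Proof of (iii).}
Suppose that the critical coordinate $u_v[a]$ is zero, and fix a string in $\{0,1\}^D$ that selects it. Call a word \emph{active} if the first bits of its letters form a prefix of this string. The empty word is active, and each active word of length less than $D$ has exactly two active children.

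We claim that the rung test of an active word $\nu$ can be given any value while all other tests keep theirs. We use induction on $D-|\nu|$, and Lemma~\ref{lem:tests} to see where each coordinate occurs. No step changes a critical coordinate.

If $|\nu|=D$, the coordinates $u_{p_\nu}[a]$ and $u_{p'_\nu}[a]$ occur only in the rung test and in the sensor tests. In the latter they are multiplied by $u_v[a]=0$. So we can choose their product freely, which proves the claim.

Otherwise, let $\nu_1,\nu_2$ be the active children. By \eqref{eq:rung} or \eqref{eq:root}, the desired rung value prescribes the sum $B_{\nu_1}+B_{\nu_2}$. Write this sum as $\lambda_1+\lambda_2$ with both terms nonzero. For $i=1,2$ set
\[
u_{p_\nu}[s(\nu_i)]=\lambda_i,\qquad u_{p'_\nu}[s(\nu_i)]=1 .
\]
Apart from the rung test of $\nu$, this affects only the link tests of $\nu_i$. Since the new coordinates are nonzero, we can restore those tests by changing $u_{p_{\nu_i}}[s(\nu_i)]$ and $u_{p'_{\nu_i}}[s(\nu_i)]$. The only further test affected is the rung test of $\nu_i$, which we restore by the induction hypothesis.

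The claim for $\nu=\varnothing$ is (iii).

\medskip\noindent
\textbf{Proof of (iv).}
By Lemma~\ref{lem:normal} there is $\xi^*\in(\R\setminus\{0\})^n$ for which the forms have no common zero on the unit sphere. By compactness there is $\mu\in(0,1]$ with
\[
\sum_{k=1}^Kf_k(\xi^*,y)^2\ge\mu^2\|y\|^4\qquad\text{for all }y.
\]
Put $\xi_0^*=\mu/2$. Write $f_k^*$ for $f_k$ at these parameters, and put $f^*_{K+1}=1$. Then
\begin{equation}\label{eq:definite}
(f_0^*)^2-\sum_{k=1}^{K+1}(f_k^*)^2\le-\tfrac34\mu^2\|y\|^4-1\le-\tfrac38\mu^2\big(1+\|y\|^2\big)^2 .
\end{equation}

For $\delta\in(0,1)$, let $U_\delta$ be the set of value vectors on $T\setminus\{e_*\}$ that satisfy the following conditions.
\begin{itemize}
\item All pin values are nonzero, and those of cells lie in $(1/2,2)$.
\item The factors satisfy $|\xi_i-\xi_i^*|<\delta$ for $0\le i\le n$, and $|\zeta-1|<\delta$.
\item The four offsets defining $o_1,\dots,o_4$ lie in $(1-\delta,1+\delta)$. All other offsets lie in $(-\delta,\delta)$.
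\item The values of the tree tests satisfy the hypotheses of Lemma~\ref{lem:bounded}.
\end{itemize}
Factors and offsets are continuous functions of the values when the pin values are nonzero, so $U_\delta$ is open. It is nonempty: choose the pin values first, and then set each offset through the value of its own test.

Consider any assignment with values in $U_\delta$. Cells of all three types occur, so the assignment is regular. We bound $W$ uniformly in $y$ and in $t_1,t_2,t_3$, which the values do not determine. Below, constants in $O(\cdot)$ may depend on $\cS$ and $\xi^*$, but not on $\delta$ or on the assignment. Put $N=t_3^2(1+\|y\|^2)$.

In step (P2), the copied operands of a product have contents $y_j+O(\delta)$ and $\xi_i^*y_l+O(\delta(1+\|y\|))$. For $F_{K+1}$ they both have content $1+O(\delta)$. Each product is multiplied by $t_3^2$, and the accumulation adds offsets of total size $O(\delta)$. Hence
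\[
F_k=t_3^2f_k^*+O\big(\delta(N+1)\big),\qquad 0\le k\le K+1 .
\]
Since $t_3^2f_k^*=O(N)$ and $\zeta=1+O(\delta)$, the same estimate holds for $F_k'$ and for the copies of $F_k$ and $F_k'$. Step (P4) therefore gives $W=t_2^2J+O(\delta)$, where
\[
J=t_3^4\Big((f_0^*)^2-\sum_{k=1}^{K+1}(f_k^*)^2\Big)-1+O\big(\delta(N+1)^2\big).
\]
By \eqref{eq:definite},
\[
J\le-\tfrac38\mu^2N^2-1+O\big(\delta(N+1)^2\big)\le\Big(-\tfrac3{16}\mu^2+O(\delta)\Big)(N+1)^2 .
\]
Fix $\delta$ so small that $J\le0$ and $W\le1$ for all such assignments.

Let $r_*$ be the value of $e_*$. By \eqref{eq:final}, \eqref{eq:root} and Lemma~\ref{lem:bounded},
\[
\sigma r_*\le g_{p_\varnothing}\,g_{p'_\varnothing}W+4\le8 .
\]
So $\im\Gamma_\cS$ misses the nonempty open set $U_\delta\times\{r_*:\sigma r_*>8\}$. \qed

\subsection{Proofs of Theorems~\ref{thm:gap} and~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
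Let $\cS^+$ be $\cS$ without the test $e_*$. Put $G=G(\cS)$ and $G^+=G(\cS^+)$. Statement 1 holds by construction. With $\rho$ the map for $\cS$, Proposition~\ref{prop:gram} gives
\[
\M(G)=\rho^{-1}(\im\Gamma_\cS),\qquad \M(G^+)=\rho^{-1}(\im\Gamma_{\cS^+}\times\R).
\]
Statement 2 follows from Proposition~\ref{prop:values}(i). If $\Phi$ is true, parts (ii) and (iii) give $\im\Gamma_\cS=\im\Gamma_{\cS^+}\times\R$, which proves statement 3.

If $\Phi$ is false, part (iv) shows that $\M(G)$ misses a nonempty open set. The dense semialgebraic set $\M(G^+)$ contains an open dense subset of $\PD$. Intersecting these two open sets proves statement 4.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Hardness.}
By Theorem~\ref{thm:gap}, each of the following holds if and only if $\Phi$ is true: $\M(G)=\M(G^+)$; $\M(G^+)\subseteq\M(G)$; the two models have the same closure. Theorem~\ref{thm:ss} now gives hardness of the first three problems.

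For \textsc{Density}, use $G(\cS_0)$, which has three hubs. If $\Phi$ is true, Proposition~\ref{prop:values}(i) and (ii) show that $\im\Gamma_{\cS_0}$ is dense. If $\Phi$ is false, part (iv) shows that it is not. Proposition~\ref{prop:gram} transfers this to the model.

\medskip\noindent
\textbf{Membership.}
We have $\Sigma\in\M(G)$ if and only if there are a matrix $\Lambda$ supported on the directed edges and a lower triangular matrix $C$ with positive diagonal such that $\Sigma=CC^\top$ and
\[
\big[(I-\Lambda)^\top\Sigma(I-\Lambda)\big]_{vw}=0
\]
for all distinct $v,w$ without a bidirected edge. This is an existential formula of polynomial length, as noted in \cite{DZBL}. In the premise of an implication its quantifiers become universal. Hence both
\begin{gather*}
\forall\Sigma\ \big(\Sigma\in\M(H)\Rightarrow\Sigma\in\M(G)\big),\\
\forall\Sigma\ \forall\eta>0\ \Big(\Sigma\in\M(H)\Rightarrow\exists\,\Sigma'\in\M(G):\ \sum_{v,w}(\Sigma_{vw}-\Sigma'_{vw})^2<\eta\Big)
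\end{gather*}
can be written as $\forall\exists$ sentences of polynomial length. They express inclusion of the models and of their closures. Conjunctions of $\forall\exists$ sentences can be put in the same form, which covers the two equivalence problems. \textsc{Density} is closure equivalence with the complete bidirected graph.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

For a word $\nu\ne\varnothing$, define
\[
A_\nu=u_{p_\nu}[s(\nu)]\,u_{p'_\nu}[s(\nu)],\qquad B_\nu=u_{p_{\bar\nu}}[s(\nu)]\,u_{p'_{\bar\nu}}[s(\nu)] .
\]

\begin{lem}[Tests in the Full System]\label{lem:tests}
Adding the tree does not change the expression for any core test other than $e_*$. The two leaves of a link test of $\nu$ share only the hub $s(\nu)$. The two leaves of a sensor test watching $u_v[a]$ share only the hub $a$. For $\nu\neq\varnothing$, the rung test has value
\begin{equation}\label{eq:rung}
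\begin{cases}
A_\nu+u_{p_\nu}[a]\,u_{p'_\nu}[a]&\text{if }|\nu|=D\text{ and $\nu$ watches }u_v[a],\\[2pt]
A_\nu+\sum_{\kappa\text{ child of }\nu}B_\kappa&\text{if }|\nu|<D .
\end{cases}
\end{equation}
The value of $e_*$ is
\begin{equation}\label{eq:root}
\sum_{a=1}^3u_{p_\varnothing}[a]\,u_{p'_\varnothing}[a]+\sum_{|\kappa|=1}B_\kappa .
\end{equation}
\end{lem}
\begin{proof}
The only core leaves that receive new hubs are $p_\varnothing$ and $p'_\varnothing$. This gives the first claim.

Call the first component of a new hub its level. Apart from $s(\nu)$, the support of $p_\nu$ contains only hubs of level $|\nu|+1$, or a core hub if $|\nu|=D$. The support of $p_{\bar\nu}$ contains only hubs of levels $|\nu|$ and $|\nu|-1$, together with core hubs if $|\nu|=1$. Three consecutive levels are distinct modulo $3$, and $D\ge3$. So only $s(\nu)$ is shared. The same argument applies to $p'_\nu$ and $p'_{\bar\nu}$.

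In a sensor test, $s(\nu)$ has level $0$, whereas any new hub of a core leaf has level $1$. So only $a$ is shared. The two displayed formulas follow by summing over the common support.
\end{proof}

\begin{lem}[Evaluation of the Program]\label{lem:program}
Fix nonzero critical coordinates and arbitrary values for the defining tests. For each $y\in\R^m$ there is a unique choice of registers that attains these values and gives the inputs contents $y$. The resulting $W$ is a polynomial in $y$ of degree at most four, with quartic part $t_2^2\,t_3^4\,\zeta\,P$, where $P$ is defined in \eqref{eq:P}. Changing $y$ in this way changes the value of no test other than $e_*$.
\end{lem}
\begin{proof}
The given data determine all pin values, factors and offsets. Each register is a fixed nonzero multiple of its content. Each register other than an input is defined by exactly one test, in terms of earlier registers, and each defining test is used once. This gives existence and uniqueness.

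The content $z_{il}$ is $\xi_iy_l$ plus a constant. For $k\le K$, it follows that $F_k$ is $t_3^2f_k$ plus terms of degree at most one, and $F'_k$ is $\zeta t_3^2f_k$ plus such terms. The contents $F_{K+1},F'_{K+1},o_3,o_4$ do not depend on $y$. Step (P4) then gives the stated quartic part.

Finally, pin tests contain no registers. By Lemma~\ref{lem:tests}, neither do the tests added by the tree.
\end{proof}

\begin{lem}[Bounded Contribution of the Tree]\label{lem:bounded}
Suppose that all link and sensor tests have values in $(1/2,2)$, and that all rung tests other than $e_*$ have values less than $-9$. Then $|B_\nu|<1$ for every $\nu\ne\varnothing$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:tests}, $A_\nu B_\nu$ is the product of the two link values of $\nu$, so it lies in $(0,4)$. It suffices to show that $A_\nu<-5$. We use induction on $D-|\nu|$.

If $|\nu|=D$, the product of the two sensor values is $u_v[a]^2\,u_{p_\nu}[a]\,u_{p'_\nu}[a]$, and it is positive. Hence $u_{p_\nu}[a]\,u_{p'_\nu}[a]>0$, and \eqref{eq:rung} gives $A_\nu<-9$. If $|\nu|<D$, the four children satisfy $|B_\kappa|<1$, and \eqref{eq:rung} gives $A_\nu<-9+4=-5$.
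\end{proof}

\end{document}
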